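# Sharp smoothness thresholds for absorbing the operator of a mixed quasi-variational inequality into its bifunction

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the operator of a mixed quasi-variational inequality can be absorbed into its nonlinear term, that is, when it is the diagonal subdifferential of a skew-symmetric bifunction that is convex in each argument. For continuous jointly convex bifunctions, we show that this is equivalent to a cocoercivity condition relative to a convex function. We then find two sharp smoothness thresholds. A strongly monotone operator can be absorbed if it is Lipschitz continuous, and in dimension at least two no weaker modulus of continuity suffices, even locally. A monotone operator on a bounded open convex set can be absorbed if its derivative is Lipschitz continuous, and in dimension at least three no weaker modulus for the derivative suffices. On the whole plane, even a real analytic monotone operator can fail to be absorbed. As a consequence of the second threshold, some monotone operator on $\mathbb R^3$, of class $C^{1,\alpha}$ for every $\alpha<1$, has no Krauss saddle function with a locally Lipschitz gradient.

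**MSC:** 47H05; 49J40; 26B25; 90C33

**Keywords:** mixed quasi-variational inequality; skew-symmetric bifunction; monotone operator; separate convexity; saddle function

## 1 Introduction

A mixed quasi-variational inequality contains an operator and a bifunction, and separate hypotheses are placed on the two. The operator is usually strongly monotone and Lipschitz continuous. The bifunction is usually skew-symmetric in the sense of Antipin [2]; see also Noor [3]. In their study of error bounds, Khan, Iqbal and Shehu [1] also take it to be convex in both arguments. We ask whether the operator is then needed at all, or whether it can be made part of a bifunction with the same properties.

In what follows, $H$ is a real Hilbert space and $\Omega\subset H$ is a nonempty open convex set. Let $F:\Omega\to H$ and $f:\Omega\times\Omega\to\mathbb R$, and let $K(x)\subset\Omega$ be convex for each $x$. The *mixed quasi-variational inequality problem*, denoted by MQVIP, asks for $x\in K(x)$ such that

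$$\langle F(x),y-x\rangle+f(x,y)-f(x,x)\ge0,\quad\forall y\in K(x).\tag{1.1}$$

In [1] the operator is written $A(u,u)$ with $u\in T(x)$; see Remark 3.2.

If $f(x,y)=\varphi(y)$ and $K$ is constant, then (1.1) is the *mixed variational inequality*

$$\langle F(x),y-x\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in K,\tag{1.2}$$

whose error bounds are due to Solodov [4]. By Rockafellar's theorem [5], a continuous operator can be absorbed into the convex function $\varphi$ exactly when it is cyclically monotone.

If $F=0$ and $K$ is constant, then (1.1) is the *equilibrium problem* of Blum and Oettli [6],

$$f(x,y)-f(x,x)\ge0,\quad\forall y\in K.\tag{1.3}$$

When nothing is required of the first argument, every monotone operator is absorbed through $\langle F(x),y-x\rangle$. The operators generated by bifunctions that are convex in the second argument are studied in [7, 8].

If the first argument is required to be *concave*, there is still no restriction. Krauss [9] showed that every maximal monotone operator is generated by an antisymmetric concave-convex function, possibly with infinite values. Fitzpatrick's representation [10] is jointly convex, but it is a function of one primal and one dual variable.

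The case in which both arguments are convex does not seem to have been examined. It turns out to depend on smoothness. Call a modulus of continuity $\omega$ *weaker than Lipschitz* if $\omega(\rho)/\rho\to\infty$ as $\rho\downarrow0$. Our main results are the following.

* A strongly monotone Lipschitz operator can always be absorbed. If $\dim H\ge2$, this fails locally for every modulus weaker than Lipschitz (Corollary 3.1 and Theorem 5.1).
* On a bounded $\Omega$, a monotone operator with a Lipschitz derivative can always be absorbed. If $\dim H\ge3$, this fails locally for every weaker modulus of the derivative (Theorems 3.2 and 5.2).

Section 2 gives the definitions and the inequality behind all our counterexamples. Section 3 characterizes the jointly convex case and proves the sufficient conditions. Section 4 treats obstructions on the whole plane. Section 5 proves that the two thresholds are sharp and gives the application to Krauss's theorem.

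## 2 Preliminaries and basic facts

For $F:\Omega\to H$, put $Q_F(x,y)=\langle F(x)-F(y),x-y\rangle$. The operator $F$ is *monotone* if $Q_F\ge0$. It is *strongly monotone* with constant $\alpha>0$ if $Q_F(x,y)\ge\alpha\|x-y\|^2$, and *cocoercive* with constant $\tau>0$ if $Q_F(x,y)\ge\tau\|F(x)-F(y)\|^2$. By mollification, a Lipschitz map on $\mathbb R^n$ with $\langle F'(x)w,w\rangle\ge\alpha\|w\|^2$ for almost every $x$ and all $w$ satisfies $Q_F(x,y)\ge\alpha\|x-y\|^2$.

**Definition 2.1** A bifunction $g:\Omega\times\Omega\to\mathbb R$ is *admissible* if it is convex and continuous in each argument separately and is skew-symmetric, that is,

$$g(x,y)+g(y,x)\le g(x,x)+g(y,y),\quad\forall x,y\in\Omega.$$

Its *diagonal* is $d(x)=g(x,x)$, and its *diagonal subdifferential* is

$$B_g(x)=\{b\in H: g(x,y)\ge d(x)+\langle b,y-x\rangle,\ \forall y\in\Omega\}.\tag{2.1}$$

We say that $g$ *represents* $B:\Omega\to2^H$ if $B(x)\subset B_g(x)$ for all $x$. An operator is *representable on* $\Omega$ if some admissible bifunction represents it.

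**Lemma 2.1** *Let $g$ be admissible. Then $d$ is convex and continuous, $B_g$ is monotone, and*

$$g(x,y)\le d(x)+\langle b,y-x\rangle,\quad\forall x,y\in\Omega,\ b\in B_g(y).\tag{2.2}$$

*If $g$ represents a continuous $F:\Omega\to H$, then $B_g(x)=\{F(x)\}$ for all $x$.*

*Proof* Let $b$ and $c$ be subgradients at $x$ of $g(x,\cdot)$ and $g(\cdot,x)$, respectively. Then

$$d(x)+d(y)\ge g(x,y)+g(y,x)\ge2d(x)+\langle b+c,y-x\rangle.$$

Thus $d$ has a subgradient at every point. Hence it is convex and lower semicontinuous, and so continuous on $\Omega$.

Inequality (2.2) follows from $g(x,y)\le d(x)+d(y)-g(y,x)$ and (2.1). Comparing (2.1) with (2.2) gives monotonicity. Finally, if $b\in B_g(x)$, then $\langle F(x+\lambda v)-b,v\rangle\ge0$ for every $v$ and small $\lambda>0$. Letting $\lambda\downarrow0$ gives $b=F(x)$. □

The next lemma shows that representing an operator is the same as absorbing it.

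**Lemma 2.2** *Let $F$ be continuous and $g$ admissible. Then $g$ represents $F$ if and only if, for every admissible $f$ and every $K$, MQVIP (1.1) has the same solutions for the data $(F,f)$ as for the data $(0,f+g)$.*

*Proof* Suppose that $g$ represents $F$. By (2.1), a solution for $(F,f)$ is a solution for $(0,f+g)$. Conversely, let $x$ be a solution for $(0,f+g)$. Replace $y$ by $x+\lambda(y-x)$, use the convexity of $f(x,\cdot)$, divide by $\lambda$, and let $\lambda\downarrow0$. By Lemma 2.1, the directional derivative of $g(x,\cdot)$ at $x$ is $\langle F(x),\cdot\rangle$, so (1.1) follows.

Now suppose that the solution sets always agree. Fix $x_0$, and take $K\equiv\Omega$ and $f(x,y)=-\langle F(x_0),y\rangle$. Then $x_0$ is a solution for $(F,f)$, and hence for $(0,f+g)$. This says that $F(x_0)\in B_g(x_0)$. □

**Definition 2.2** A *test* in $\Omega$ is a quadruple $\mathsf T=(x,v,y^+,y^-)$ with $x\pm v,\,y^\pm\in\Omega$. We call $x$ its *base point*. With $y=(y^++y^-)/2$, set

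$$\Gamma_F(\mathsf T)=\Big\langle F(y)-\frac{F(y^+)+F(y^-)}2,\,v\Big\rangle-Q_F(x,y)-\frac{Q_F(x,y^+)+Q_F(x,y^-)}2.$$

The number $\Gamma_F(\mathsf T)$ is linear in $F$. It vanishes when $F$ is constant and is nonpositive when $F$ is linear and monotone. Moreover,

$$|\Gamma_F(\mathsf T)|\le\big(2\|v\|+4\max_\pm\|y^\pm-x\|\big)\sup\|F\|.\tag{2.3}$$

**Lemma 2.3** *If an admissible $g$ represents $F:\Omega\to H$, then every test in $\Omega$ satisfies*

$$d(x+v)+d(x-v)-2d(x)\ge\Gamma_F(\mathsf T).$$

*Proof* Use (2.1), convexity in the first argument, convexity in the second argument, and (2.2), in that order:

$$\begin{aligned}2d(x)+2\langle F(x),y-x\rangle&\le2g(x,y)\le g(x+v,y)+g(x-v,y)\\&\le g(x+v,y)+\tfrac12\sum_\pm g(x-v,y^\pm)\\&\le d(x+v)+d(x-v)+\langle F(y),y-x-v\rangle+\tfrac12\sum_\pm\langle F(y^\pm),y^\pm-x+v\rangle.\end{aligned}$$

Rearrange, using $2(y-x)=(y-x)+\frac12\sum_\pm(y^\pm-x)$. □

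## 3 Representable operators for MQVIP (1.1)

For a convex function $d$ and $p\in\partial d(w)$, write $D_p(x,w)=d(x)-d(w)-\langle p,x-w\rangle$ for the Bregman distance.

**Theorem 3.1** *Let $B:\Omega\to2^H$ have nonempty values, and let $d:\Omega\to\mathbb R$ be convex and continuous. The following are equivalent.*

(i) *$B$ is represented by a continuous, jointly convex, skew-symmetric bifunction with diagonal $d$.*

(ii) *To each $(w,b)$ in the graph of $B$ one can assign $p\in\partial d(w)$ so that any two of the resulting triples $(w,b,p)$ and $(w',b',p')$ satisfy*

$$\langle b-b',y-x\rangle\le D_p(x,w)+D_{p'}(y,w'),\quad\forall x,y\in\Omega.\tag{3.1}$$

*Proof* Let $g$ be as in (i), and let $b\in B(w)$. By the chain rule for continuous convex functions, there is $c$ with $(c,b)\in\partial g(w,w)$. Then $p=b+c$ belongs to $\partial d(w)$, and the subgradient inequality reads

$$g(x,y)\ge d(x)-D_p(x,w)+\langle b,y-x\rangle.\tag{3.2}$$

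Add the corresponding inequality for $g(y,x)$ and $(w',b',p')$. Skew-symmetry then gives (3.1).

Conversely, assume (ii), and define $g(x,y)$ as the supremum of the right-hand side of (3.2) over all triples. This is a supremum of continuous affine functions of $(x,y)$. Taking $w=x$ shows that $g(x,x)=d(x)$ and that every $b\in B(x)$ satisfies the inequality in (2.1). By (3.1), we have $g(x,y)+g(y,x)\le d(x)+d(y)$. Hence $g$ is finite and skew-symmetric. A finite lower semicontinuous convex function on the open set $\Omega\times\Omega$ is continuous. □

**Corollary 3.1** (a) *A cocoercive $F:\Omega\to H$ with constant $\tau$ is represented by a continuous jointly convex admissible bifunction with diagonal $\|x\|^2/(2\tau)$. This applies, with $\tau=\alpha/L^2$, if $F$ is strongly monotone with constant $\alpha$ and Lipschitz continuous with constant $L$.*

(b) *A bounded linear operator is represented on $H$ by a continuous jointly convex admissible bifunction if and only if it is cocoercive.*

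*Proof* (a) Put $a=F(w)-F(w')$. Cocoercivity and Young's inequality give

$$\langle a,y-x\rangle\le\langle a,w-x\rangle+\langle a,y-w'\rangle-\tau\|a\|^2\le\frac{\|x-w\|^2+\|y-w'\|^2}{2\tau},$$

which is (3.1).

(b) Only necessity remains. Take $w=0$ and $y=w'$ in (3.1), and choose $r>0$ so that $D_p(x,0)\le1$ for $\|x\|\le r$. Then $r\|Fw'\|\le\langle Fw',w'\rangle+1$ for all $w'$. When $Fw'\ne0$, replace $w'$ by $2w'/(r\|Fw'\|)$ to obtain $\langle Fw',w'\rangle\ge r^2\|Fw'\|^2/4$. □

**Remark 3.1** For quadratic $d$ and $\Omega=H$, condition (3.1) is ordinary cocoercivity. For $B=\nabla\varphi$ with $\varphi$ convex, it holds whenever $d-\varphi$ is convex, which is the condition of Bauschke, Bolte and Teboulle [11]. The case $y=w'$ of (3.1) is a condition of the type used by Bùi and Combettes [12] for Bregman forward-backward splitting. The supremum of affine functions in the proof follows the pattern of [5, 10].

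**Remark 3.2** Under the hypotheses of Theorems 2.1–2.3 of [1], the map $B(x)=\{A(u,u):u\in T(x)\}$ is strongly monotone and Lipschitz in the Hausdorff metric. It is well known that such a map is single-valued. Indeed, given $b,b'\in B(x)$ and $v\in H$, choose $b_\lambda\in B(x+\lambda v)$ tending to $b'$ as $\lambda\downarrow0$; monotonicity gives $\langle b'-b,v\rangle\ge0$. By Corollary 3.1, the operator in those theorems can therefore be absorbed. Theorem 5.1 shows that this is lost once Lipschitz continuity is dropped, as it is in Theorems 3.2 and 4.2 of [1].

Every bounded linear monotone operator is represented by $\langle Fx,y\rangle$, so separate convexity allows more than joint convexity. On bounded sets, this observation extends to smooth operators.

**Theorem 3.2** *Let $\Omega$ be bounded, and let $F:\Omega\to H$ be monotone and Fréchet differentiable with a Lipschitz derivative. Then $F$ is representable on $\Omega$.*

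*Proof* The gradient of $x\mapsto\langle F(x),y-x\rangle$ is $F'(x)^*(y-x)-F(x)$. For every $y\in\Omega$, it is Lipschitz with constant $c=2\sup\|F'\|+\operatorname{Lip}(F')\operatorname{diam}\Omega$. Hence

$$g(x,y)=\langle F(x),y-x\rangle+\frac c2\|x\|^2$$

is convex in $x$. It is affine in $y$ with gradient $F(x)$, and its skew-symmetry is the monotonicity of $F$. □

## 4 Global obstructions for MQVIP (1.1)

We introduce a planar operator that will also be used in Section 5. Let $J$ be the counterclockwise rotation of $\mathbb R^2$ through $\pi/2$, and let $\theta$ be the polar angle of $t\in\mathbb R^2$. Put $\mathcal C=\{t:|t_1|\le t_2\}$, and let $\Pi$ be the projection onto $-\mathcal C$. Let $a$ be the continuous $2\pi$-periodic function that equals $\theta-\pi/2$ on $[-\pi/4,5\pi/4]$ and has slope $-3$ on $[5\pi/4,7\pi/4]$. Define

$$\Phi(t)=a(\theta)Jt+4\Pi(t),\qquad\Phi(0)=0.$$

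**Lemma 4.1** *The map $\Phi$ is Lipschitz and monotone, and $\langle\Phi(t),t\rangle=0$ for $t\in\mathcal C$. For almost every $t$,*

$$\langle\Phi'(t)w,w\rangle\ge\frac{\langle w,Jt\rangle^2}{\|t\|^2},\quad\forall w\in\mathbb R^2.\tag{4.1}$$

*Proof* With $\nu=Jt/\|t\|$, the derivative of $a(\theta)Jt$ is $a(\theta)J+a'(\theta)\,\nu\otimes\nu$, which is bounded. Outside $-\mathcal C$, we have $a'=1$ and $\Pi'$ is positive semidefinite. Inside $-\mathcal C$, we have $a'=-3$ and $\Pi'=I$. This proves (4.1). Finally, $\Pi=0$ on $\mathcal C$. □

**Theorem 4.1** (a) *If an admissible bifunction represents $\Phi+\alpha I$ on $\mathbb R^2$, where $\alpha>0$, then its diagonal satisfies*

$$d(0,h)+d(0,-h)-2d(0,0)\ge\frac{h^2}{20\alpha},\quad\forall h>0.$$

(b) *There is a real analytic, Lipschitz, monotone operator that is not representable on $\mathbb R^2$.*

*Proof* Consider the test with $x=0$, $v=(0,h)$ and $y^\pm=R(\pm1,1)$, where $R>0$. Then $\Phi(y)=0$ and $\Phi(y^\pm)=\frac\pi4R(\pm1,-1)$. The terms $Q_\Phi$ vanish by Lemma 4.1, so $\Gamma_\Phi=\pi Rh/4$.

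(a) We have $\Gamma_{\Phi+\alpha I}=\pi Rh/4-3\alpha R^2$. For $R=\pi h/(24\alpha)$ this equals $\pi^2h^2/(192\alpha)$, which exceeds $h^2/(20\alpha)$. Apply Lemma 2.3.

(b) Let $F$ be the convolution of $\Phi$ with a Gaussian density. It is real analytic, Lipschitz and monotone, and $C=\sup\|F-\Phi\|$ is finite. By (2.3),

$$\Gamma_F\ge\frac\pi4Rh-C(2h+4\sqrt2R).$$

Fix $h>16\sqrt2\,C/\pi$ and let $R\to\infty$. Then $\Gamma_F\to\infty$ while $x$ and $v$ stay fixed. By Lemma 2.3, $F$ is not representable. □

**Remark 4.1** Part (a) shows that the growth of order $1/\alpha$ in Corollary 3.1(a) cannot be improved, even with separately convex bifunctions. Part (b) shows that Theorem 3.2 needs the boundedness of $\Omega$.

## 5 Sharp local thresholds for MQVIP (1.1)

In this section, $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing and $\omega(\rho)/\rho\to\infty$ as $\rho\downarrow0$. We first construct periodic operators that force a large curvature on the diagonal. Rescaled copies of them, accumulating at the origin, then prevent the diagonal from being Lipschitz there.

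Write points of $\mathbb R\times\mathbb R^m$ as $(s,t)$ and maps as $V=(V_1,V_\perp)$. Put $e=(1,0)$ and $E(s,t)=(s,0)$. A map is *periodic* if it is $1$-periodic in $s$. Mollifications use smooth, nonnegative, even kernels with compact support.

**Definition 5.1** A *cell* in $\mathbb R^{1+m}$ consists of an open ball $U\subset\mathbb R^m$, a $C^\infty$ strongly monotone map $V:\mathbb R\times U\to\mathbb R^{1+m}$ with $V-E$ periodic, and tests

$$\mathsf T_j=(x_0+je/N,\ e/N,\ y_j^+,\ y_j^-),\quad0\le j<N,$$

in $\mathbb R\times U$. Its *gain* is $N\sum_j\Gamma_{V+E}(\mathsf T_j)$. The cell is *flat* if $V_1(s,t)-s$ does not depend on $s$.

**Lemma 5.1** *There are cells of arbitrarily large gain in $\mathbb R^2$.*

*Proof* We use the terms $\phi_k(s)=\operatorname{dist}(s,2^{-k}\mathbb Z)$ of the Takagi series [13]. Let $\lambda$ be the piecewise affine interpolant of $s^2/2$ at the integers. For $t>0$, put

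$$\psi(s,t)=\lambda(s)-\frac14\sum_{k\ge0}(2^{-k}-t)^+\phi_k(s).$$

The sum is locally finite. The function $\psi$ is concave in $t$ and piecewise affine in $s$. At an integer, the slope of $\psi(\cdot,t)$ jumps by $1-\frac12\sum_k(2^{-k}-t)^+\ge0$. At an odd multiple of $2^{-i-1}$, where $i\ge0$, it jumps by

$$\frac12\Big[(2^{-i}-t)^+-\sum_{k>i}(2^{-k}-t)^+\Big].\tag{5.1}$$

This is nonnegative because $(2^{-k}-t)^+\le2^{i-k}(2^{-i}-t)^+$. Thus $\psi$ is convex in $s$.

Consider the saddle operator $V^0=(\psi_s,-\psi_t)$ of [14]. It is defined almost everywhere and locally bounded, and $V^0-E$ is periodic. Its mollifications are monotone, since they are saddle operators of smooth convex-concave functions.

Put $t_i=\frac34\,2^{-i}$, and let $s$ be an odd multiple of $2^{-i-1}$. We need two facts.

* By (5.1), the first component of $V^0$ jumps by $2^{-i-3}$ at $(s,t_i)$.
* The second component of $V^0$ is continuous at each point $(s,t_l)$ with $l\ge i$, and has the same value at all of them. Indeed, $\phi_k(s)=0$ for $k>i$.

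Let $N=2^n$, $U=(t_n/2,1)$ and $x_0=(0,t_n)$. For $j=0$, take $y_0^\pm=x_0$, so that this test contributes zero. For $0<j<N$, the number $j/N$ is an odd multiple of $2^{-i-1}$ for exactly one $i\in\{0,\dots,n-1\}$. With a small $\kappa>0$, take

$$y_j^+=(j/N+3\kappa,\ t_i),\qquad y_j^-=(j/N-\kappa,\ t_i).$$

Thus $y_j^+$ and the midpoint lie to the right of the jump, while $y_j^-$ lies to its left.

Let $V$ be a mollification of $(V^0+\delta I)/(1+\delta)$, where $\delta>0$. This gives a cell. Let $\delta$ and the radius of the kernel tend to zero, and then let $\kappa$ tend to zero. By the second fact, all terms $Q_{V+E}$ in the tests tend to zero. By the first fact, $N\Gamma_{V+E}(\mathsf T_j)\to2^{-i-4}$. Each $i$ occurs for $2^i$ values of $j$, so the gain tends to $n/16$. Since $n$ is arbitrary, the lemma follows. □

**Lemma 5.2** *There are flat cells of arbitrarily large gain in $\mathbb R^3$.*

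*Proof* Fix $N\ge2$. Constants $C$ in this proof may depend on $N$. For $0\le j<N$, put

$$s_j=\frac jN,\qquad t_j=(s_j,1),\qquad t_j^\pm=\Big(s_j\pm\frac1{3N},1\Big),\qquad p_j=3N^2(2s_j,-s_j^2).$$

The points $t_j,t_j^\pm$ lie in $\mathcal C$, on distinct rays. Choose a positively homogeneous Lipschitz function $\beta:\mathbb R^2\to\mathbb R$ with $\beta(t_j)=1/2$ and $\beta(t_j^\pm)=0$. Let $\gamma:\mathbb R\to\mathbb R^2$ be $1$-periodic and affine between consecutive points of $\mathbb Z/N$, with $\gamma(s_j)=p_j$. In analogy with the Hopf–Lax formula [15], define

$$G(s,t)=\max_{h\in\mathbb R}\big\{\langle\gamma(s+h)-\gamma(s),t\rangle+h\beta(t)-h^2\big\},\tag{5.2}$$

$$V^0(s,t)=\Big(s+\beta(t),\ \gamma(s)+G(s,t)\frac t{\|t\|^2}\Big),\qquad V^0(s,0)=(s,\gamma(s)).$$

*Step 1: $V^0$ is Lipschitz.* The expression in braces vanishes at $h=0$ and is at most $C|h|\|t\|-h^2$. Hence $0\le G\le C\|t\|^2$, and every maximizer satisfies $|h|\le C\|t\|$. On $\{\|t\|\le R\}$, the function $G$ is therefore a maximum of functions with Lipschitz constant $CR$. Thus $\|\nabla G\|\le C\|t\|$ almost everywhere. It follows that $Gt/\|t\|^2$, extended by zero at $t=0$, is Lipschitz.

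*Step 2: a lower bound for the derivative.* For $z=(s,t)$ and $x=(s+h,0)$, the number $Q_{V^0}(z,x)$ equals $G(s,t)$ minus the expression in braces in (5.2). So $Q_{V^0}(z,x)\ge0$ whenever $x$ lies on the axis $\mathbb Re$, and for each $z$ equality holds for some such $x$.

Let $V^0$ be differentiable at $z=(s,t)$, with $t\ne0$ and derivative $A$. Choose $x=(\sigma,0)$ with $Q_{V^0}(z,x)=0$, and put $\xi=z-x$. Since $z$ minimizes $Q_{V^0}(\cdot,x)$,

$$\langle Aw,\xi\rangle=-\langle V^0(z)-V^0(x),w\rangle,\quad\forall w\in\mathbb R^3.$$

Taking $w=\xi$ and $w=e$ gives

$$\langle A\xi,\xi\rangle=0,\qquad\langle Ae,\xi\rangle=-(s-\sigma+\beta(t)).$$

On the other hand, $V_1^0=s+\beta(t)$ and Euler's identity give

$$\langle Ae,e\rangle=1,\qquad\langle A\xi,e\rangle=s-\sigma+\beta(t).$$

Hence the quadratic form of $A$ is nonnegative on the plane spanned by $e$ and $\xi$. This plane is orthogonal to $\nu=(0,Jt/\|t\|)$. Put $\delta=1/(16N)$. Since $\|A\|\le C$, there is a constant $M$, independent of $z$, such that

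$$\langle Aw,w\rangle\ge-C\|w\|\,|\langle w,\nu\rangle|\ge-\frac\delta2\|w\|^2-M\langle w,\nu\rangle^2.$$

By (4.1), the Lipschitz map

$$V^1(s,t)=V^0(s,t)+\delta\,(s,t)+M\,(0,\Phi(t))$$

is strongly monotone.

*Step 3: the tests.* Take base points $(s_j,0)$ and $y_j^\pm=(s_j,t_j^\pm)$. Let $t=(\tau,1)$ be one of $t_j,t_j^+,t_j^-$. For $i\ne j$,

$$\langle p_i-p_j,t\rangle=3N^2\big[(\tau-s_j)^2-(\tau-s_i)^2\big]\le-1.$$

So the piecewise affine function $h\mapsto\langle\gamma(s_j+h)-\gamma(s_j),t\rangle$ vanishes at the integers and is at most $-1$ at the other points of $\mathbb Z/N$. It is therefore nonpositive everywhere, and at most $-|h|$ for $|h|\le1/2$. Also $h\beta(t)\le|h|/2$, which is at most $h^2$ for $|h|\ge1/2$. Hence $G(s_j,t)=0$.

Together with Lemma 4.1, this gives $Q_{V^1}((s_j,0),(s_j,t))=\delta\|t\|^2\le2\delta$. By the choice of $\beta$,

$$\Gamma_{V^1}(\mathsf T_j)\ge\frac1{2N}-4\delta=\frac1{4N},\qquad\Gamma_E(\mathsf T_j)=0.$$

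A sufficiently fine mollification of $V^1/(1+\delta)$, with $U=\{\|t\|<2\}$, is thus a flat cell of gain at least $N/5$. □

Next we combine cells by a gliding hump argument.

**Lemma 5.3** *Suppose that $\mathbb R^{1+m}$ has cells of arbitrarily large gain.*

(a) *There is a continuous $P:\mathbb R^{1+m}\to\mathbb R^{1+m}$ with $\|P(z)-P(z')\|\le\omega(\|z-z'\|)$ such that $E+P$ is monotone and $I+E+P$ is not representable on any open convex neighborhood of $0$.*

(b) *If the cells can be chosen flat, there is a $C^1$ map $P$ with bounded derivative and $\|P'(z)-P'(z')\|\le\omega(\|z-z'\|)$ such that $E+P$ is monotone and not representable on any open convex neighborhood of $0$.*

*Proof* Put $F_0=I+E$ in case (a) and $F_0=E$ in case (b).

*Step 1: extension of a cell.* Take a cell with gain $\mathcal G$, translated so that $U$ is centered at $0$. Choose $0<\rho_1<\rho<\rho_2<\rho_3$, all smaller than the radius of $U$, so that the tests lie in $\{\|t\|<\rho_1\}$. Let $\eta:\mathbb R^m\to[0,1]$ be smooth, with $\eta=1$ for $\|t\|\le\rho_2$ and $\eta=0$ for $\|t\|\ge\rho_3$. Fix a unit vector $u\in\mathbb R^m$, and let $\Theta$ be a fine mollification of

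$$\max\Big\{0,\ \sqrt{1+\|t\|^2}-\sqrt{1+\rho^2},\ -2(\langle t,u\rangle+\rho_3+1)\Big\}.$$

Then $\Theta$ is convex, and its derivatives of each positive order are bounded. It vanishes for $\|t\|\le\rho_1$ and has a positive definite Hessian on the shell $\rho_2\le\|t\|\le\rho_3$. For some $r_*\ge2\rho_3$, it is affine near every point $-ru$ with $r\ge r_*$. Define

$$W=\eta(t)(V-E)+M\,(0,\nabla\Theta(t)).$$

For large $M$, the map $E+W$ is monotone. Indeed, off the shell its derivative is a sum of monotone linear maps. On the shell, the derivative of $E+\eta(V-E)$ is bounded by periodicity. Its $(s,s)$ entry $1-\eta+\eta\,\partial_sV_1$ has a positive lower bound, so a large multiple of the Hessian of $\Theta$ makes the quadratic form nonnegative.

Fix such an $M$. The map $W$ and each of its derivatives are bounded, and $E+W=V$ for $\|t\|<\rho_1$. If the cell is flat, then $W_1$ does not depend on $s$.

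*Step 2: rescaling.* Let $r>0$, let $\varepsilon=r/q$ with $q$ a positive integer, and let $0<\ell\le r/r_*$. Put $\Lambda(s,t)=(\varepsilon s,\ ru+\ell t)$, and define

$$\widetilde W(\Lambda z)=\big(\varepsilon W_1(z),\ \varepsilon^2\ell^{-1}W_\perp(z)\big).\tag{5.3}$$

The same rule maps $E$ to itself, and

$$\langle\widetilde W(\Lambda z),\Lambda z'-\Lambda z''\rangle=\varepsilon^2\langle W(z),z'-z''\rangle.$$

Hence $E+\widetilde W$ is monotone, and rescaling multiplies $\Gamma$ by $\varepsilon^2$. The derivative of $\widetilde W$ is positive semidefinite outside the tube $\{\|t-ru\|\le r/2\}$. Also, $\widetilde W$ is constant on some tube around the axis $\{t=0\}$.

Translate the tests of the cell by $0,e,\dots,(q-1)e$, and take their images under $\Lambda$. This gives $qN$ tests $\mathsf T$ with $v=he$, where $h=\varepsilon/N$. Their base points form an arithmetic progression with difference $v$. For large $q$, the tests lie in the ball $\{\|z\|\le3r\}$. Define the linear functional

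$$\Sigma(F)=\frac1h\sum_{\mathsf T}\Gamma_F(\mathsf T).$$

By periodicity, $\Sigma(2E+\widetilde W)=r\mathcal G$. If $F$ is represented on an open convex set containing this ball, then Lemma 2.3 and telescoping give

$$\Sigma(F)\le2\operatorname{Lip}\big(d|_{\{\|z\|\le3r\}}\big).\tag{5.4}$$

*Step 3: choice of $\ell$.* Constants $C$ may now depend on the cell and on $r$, but not on $\varepsilon$.

In case (a), each test has $\Gamma_{I-E}\ge-C\ell^2$, so $\Sigma(I-E)\ge-C\ell^2/\varepsilon^2$. Take $\ell=c\varepsilon$, with $0<c\le1/r_*$ fixed and so small that $\Sigma(I-E)\ge-1$. By (5.3), $\|\widetilde W\|\le C\varepsilon$ and $\|\widetilde W'\|\le C$.

In case (b), take $\ell=r/r_*$, and recall that $\Sigma(E)\le0$. Since $W_1$ does not depend on $s$, (5.3) gives $\|\widetilde W\|+\|\widetilde W'\|\le C\varepsilon$ and $\|\widetilde W''\|\le C$.

In both cases,

$$\Sigma(F_0+\widetilde W)\ge r\mathcal G-1.\tag{5.5}$$

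Moreover, $\widetilde W$ in case (a), and $\widetilde W'$ in case (b), has modulus of continuity $\varrho\mapsto C\min\{\varepsilon,\varrho\}$. By the assumptions on $\omega$, this is below any prescribed positive multiple of $\omega$ when $\varepsilon$ is small.

*Step 4: summation.* We choose radii $r_k$, rescaled maps $P_k=\widetilde W$ and functionals $\Sigma_k$ inductively. Start with $r_1=1$. For $k>1$, take $r_k\le r_{k-1}/4$ so small that $P_1,\dots,P_{k-1}$ are constant on $\{\|t\|\le3r_k\}$. For each $k$, choose a cell with $r_k\mathcal G\ge k+2$. Then choose $\varepsilon$ so small that the tests lie in $\{\|z\|\le3r_k\}$ and the following hold:

* $\sup\|P_k\|\le2^{-k}$, and $|\Sigma_i(P_k)|\le2^{-k}$ for all $i<k$;
* in case (a), $P_k$ has modulus $2^{-k}\omega$;
* in case (b), $P_k'$ has modulus $2^{-k}\omega$ and $\sup\|P_k'\|\le2^{-k}$.

This is possible by Step 3 and (2.3). The sum $P=\sum_kP_k$ has the required regularity.

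The tubes $\{\|t-r_ku\|\le r_k/2\}$ are disjoint. At each point, therefore, at most one $P_k'$ fails to be monotone, and for that index $E+P_k'$ is monotone. So every map $E+P_1+\dots+P_n$ is monotone, and so is $E+P$.

For $i<k$, we have $\Sigma_k(P_i)=0$, because $P_i$ is constant on the points of the relevant tests. By (5.5),

$$\Sigma_k(F_0+P)\ge k+1-\sum_{i>k}2^{-i}\ge k.$$

If $F_0+P$ were representable near $0$, its diagonal would be convex by Lemma 2.1, and hence Lipschitz near $0$. This contradicts (5.4) as $k\to\infty$. □

We can now show that the smoothness assumptions of Section 3 are sharp.

**Theorem 5.1** *Let $\dim H\ge2$, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(\rho)/\rho\to\infty$ as $\rho\downarrow0$. There is a continuous strongly monotone $F:H\to H$, equal to a bounded linear operator plus a map with modulus of continuity $\omega$, that is not representable on any open convex neighborhood of $0$.*

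*Proof* Lemmas 5.1 and 5.3(a) give such an operator $F_2$ on $\mathbb R^2$. Identify $\mathbb R^2$ with a subspace of $H$, let $\pi$ be the orthogonal projection onto it, and put $F(x)=F_2(\pi x)+x-\pi x$. A bifunction representing $F$ would restrict to one representing $F_2$. □

**Theorem 5.2** *Let $\dim H\ge3$, and let $\omega$ be as in Theorem 5.1. There is a monotone, Lipschitz, continuously differentiable $F:H\to H$ with*

$$\|F'(x)-F'(y)\|\le\omega(\|x-y\|),\quad\forall x,y\in H,$$

*that is not representable on any open convex neighborhood of $0$.*

*Proof* Apply Lemmas 5.2 and 5.3(b) in $\mathbb R^3$, and extend to $H$ as in the preceding proof. □

As a consequence of Theorem 5.2, we obtain a limit on the smoothness of bifunctions with no convexity assumption in the first argument.

**Corollary 5.1** *There is a monotone $F:\mathbb R^3\to\mathbb R^3$, of class $C^{1,\alpha}$ for every $\alpha\in(0,1)$, with the following property. Let $\Omega$ be an open convex neighborhood of $0$, and let $S:\Omega\times\Omega\to\mathbb R$ be convex in its second argument, with*

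$$S(x,x)=0,\qquad S(x,y)+S(y,x)\le0,\qquad F(x)\in\partial S(x,\cdot)(x)$$

*for all $x,y\in\Omega$. Then $S$ does not have a Lipschitz gradient.*

*Proof* Apply Theorem 5.2 with $\omega(0)=0$, $\omega(\rho)=\rho(1-\log\rho)$ for $0<\rho\le1$, and $\omega(\rho)=1$ for $\rho>1$. If $\nabla S$ were Lipschitz with constant $c$, then $S(x,y)+\frac c2\|x\|^2$ would be admissible and would represent $F$. □

**Remark 5.1** Corollary 5.1 applies in particular to the saddle functions of Krauss [9]: for this operator, none of them is $C^{1,1}$ near the origin. By contrast, a $C^1$ monotone gradient $\nabla\varphi$ has the $C^2$ saddle function $\varphi(y)-\varphi(x)$. The gain of one derivative in Rockafellar's theorem therefore does not carry over to Krauss's theorem.

**Remark 5.2** The dimension restriction in Theorem 5.1 is necessary, since every continuous monotone function on an open interval is the derivative of a convex function. We do not know whether Theorem 5.2 holds in dimension two.
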